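# Minimax regret of rerandomization and covariate adjustment under approximate neighborhood interference on networks of polynomial growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network experiments, strict rerandomization and covariate adjustment with assignment-dependent auxiliary variables reach the same asymptotic variance, and using both gives no further first-order gain. We ask how fast each option approaches that variance. Regret is the worst-case excess of $n$ times the mean squared error over the oracle adjusted variance. We consider networks of polynomial growth, one contrast involving every exposure level, and a fixed number $p$ of bounded local auxiliary variables. Outcomes are bounded, and expected interference decays like neighborhood size to a known power $-\alpha$, with $\alpha>1$. We determine the minimax regret of adjustment alone, design alone and their combination, up to logarithmic factors and an additive $1/n$. Adjustment alone has regret of order $n^{-(2\alpha-1)/(2\alpha+1)}$. Rerandomization improves this rate by a power of $n$ exactly when $\alpha>3/2$. In that range, Mahalanobis rerandomization with a smooth acceptance rule, followed by adjustment, is rate-optimal in the same sense among all designs and estimators. When $\alpha<3/2$, rerandomization with any fixed acceptance probability below one worsens the rate, whatever estimator follows. If the decay holds uniformly over assignments, rerandomization alone beats every estimator under Bernoulli assignment for all $\alpha>1$.

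## 1 Introduction

Auxiliary information can enter a randomized experiment before treatment, through rerandomization (Morgan and Rubin, 2012), or afterwards, through covariate adjustment (Lin, 2013). Without interference, the two are asymptotically equivalent as the balance threshold shrinks, and rerandomization does not change the limit law of the adjusted estimator (Li, Ding and Rubin, 2018; Li and Ding, 2020). Wang and Li (2022) allow the threshold to shrink with the sample size. Ribeiro Junior and Branson (2025) find by simulation that rerandomization still helps adjusted estimators in finite samples.

In network experiments, useful auxiliary variables such as the share of treated neighbors depend on the assignment. Adjustment under approximate neighborhood interference (ANI; Leung, 2022a) is studied by Gao and Ding (2025) and, for such variables, by Lu, Wang and Zhang (2024). Yuan, Li and Li (2026) prove a first-order no-harm property for rerandomization under interference, and point out that it avoids estimating cross-unit covariances. Zhang, Wei and Liu (2026) extend the equivalence between design and analysis to assignment-dependent auxiliary variables under ANI. They attribute the remaining differences in their simulations to higher-order effects.

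These results do not say whether an experimenter who will adjust should also rerandomize, or how strictly. Under ANI, both operations have a cost that first-order theory hides. Adjustment must learn a coefficient that sums covariances over all distances. Rerandomization moves the design away from the distribution under which interference is assumed to decay. To our knowledge, these costs have not been compared before. We make three contributions.

First, we bound the regret of adjustment, of rerandomization and of their combination. The main tool is an expansion of moments under rerandomization that accommodates dependent auxiliary variables and outcomes that depend on the entire assignment.

Second, we prove lower bounds that hold for every design and every estimator. For a design with median Mahalanobis distance $a$, the two costs are of order $a\,n^{-(2\alpha-1)/(2\alpha+1)}$ and $n^{1-\alpha}a^{-p/2}$, over the range stated in Theorem 2. Balancing them gives the minimax rates, the critical exponent $\alpha=3/2$ and the optimal strictness of rerandomization. Trade-offs between balance and robustness are familiar without interference (Banerjee et al., 2020; Harshaw et al., 2024). The one found here is governed by the decay of interference.

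Third, we show that the harm below $3/2$ comes from ANI being an average over assignments. Under the uniform form of ANI used by Leung (2022b), rerandomization alone beats adjustment for every $\alpha>1$ and every fixed $p$.

All results are design-based. They assume polynomial network growth, bounded outcomes and finitely many bounded local auxiliary variables, and the procedures are tuned with knowledge of $\alpha$.

Section 2 sets out the framework. Section 3 bounds the regret of the three procedures, and Section 4 gives the lower bounds and minimax rates. Section 5 discusses limitations. The appendices contain all proofs.

## 2 Framework and notation

### 2.1 Estimand and oracle variance

There are $n$ units on a known network with path distance $\ell(i,j)$ and neighborhoods $\mathcal N(i,s)=\{j:\ell(i,j)\le s\}$. Unit $i$ has fixed potential outcomes $Y_i(d)$, $d\in\{0,1\}^n$, and we observe $Y_i=Y_i(D)$. The symbols $\mathbb P$ and $\mathbb E$ always refer to the Bernoulli design, under which the $D_i$ are independent. We write $D_S=(D_j)_{j\in S}$, and $|\cdot|$ for the Euclidean norm of a vector.

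Let $T_i$ be an exposure with values in a fixed finite set, and let $\pi_i(t)=\mathbb P(T_i=t)$. For a fixed contrast $q$, put $w_i=q(T_i)/\pi_i(T_i)$. The Horvitz–Thompson estimator and the estimand are
$$
\hat\tau=\frac1n\sum_i w_iY_i,\qquad \tau=\mathbb E\hat\tau=\frac1n\sum_i\sum_t q(t)\,\mathbb E(Y_i\mid T_i=t).
$$

Let $G_i=G_i(D)\in\mathbb R^p$ be known auxiliary variables, with $p\ge1$ fixed. Define $\hat\tau_G=n^{-1}\sum_iw_iG_i$, its design-known target $\tau_G=\mathbb E\hat\tau_G$, and $V_{GG}=n\operatorname{Cov}(\hat\tau_G)$. Put
$$
g_i=V_{GG}^{-1/2}\{w_iG_i-\mathbb E(w_iG_i)\},\qquad g=n^{-1/2}\sum_i g_i,\qquad M=|g|^2 .
$$
Thus $M$ is the Mahalanobis distance between $\hat\tau_G$ and $\tau_G$. With $f=\sqrt n(\hat\tau-\tau)$, the oracle coefficient and oracle variance are
$$
\beta=\mathbb E(fg),\qquad V^v=\mathbb E(f-\beta^\top g)^2 .
$$
This is the variance that Zhang, Wei and Liu (2026) attain asymptotically, both by adjustment and by rerandomization with a vanishing threshold.

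### 2.2 Regularity conditions and regret

The constants below, including an integer $K\ge1$, do not depend on $n$.

**Assumption 1 (Polynomial growth).** The network is connected. For some $\nu\ge1$ and $c_1,C_1>0$, we have $c_1s^\nu\le|\mathcal N(i,s)|\le C_1s^\nu$ for every $i$ and every $s$ between 1 and the diameter.

**Assumption 2 (Exposures).** The probabilities $\mathbb P(D_i=1)$, $\mathbb P(D_i=0)$ and $\pi_i(t)$ are bounded away from zero. The exposure $T_i$ is a function of $D_{\mathcal N(i,K)}$, and $q(t)\ne0$ for every $t$.

**Assumption 3 (Auxiliary variables).** The $G_i$ are uniformly bounded functions of $D_{\mathcal N(i,K)}$. The smallest eigenvalue of $V_{GG}$ is bounded away from zero.

**Example 1.** Take a $\nu$-dimensional lattice or torus with equal sides. Let $T_i$ record own treatment and whether any neighbor is treated. The direct, spillover and interaction contrasts all have $q(t)=\pm1/2$. The vector $G_i$ may contain baseline covariates and the treated-neighbor share, provided $V_{GG}$ is nondegenerate.

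Let $D^{(i,s)}$ agree with $D$ on $\mathcal N(i,s)$ and be redrawn from $\mathbb P$ elsewhere. Fix $\alpha>1$. The class $\mathcal Y_\alpha$ consists of all potential outcomes with $|Y_i(d)|\le1$ and
$$
\max_i\mathbb E\,|Y_i(D)-Y_i(D^{(i,s)})|\le s^{-\nu\alpha}\qquad\text{for every integer }s\ge K. \tag{1}
$$
This is ANI with decay of order $|\mathcal N(i,s)|^{-\alpha}$.

A design $\mathbb Q$ is any distribution on $\{0,1\}^n$, and an estimator $\tilde\tau$ is any function of $(D,Y_1,\dots,Y_n)$. Both may depend on everything except the unknown potential outcomes. The estimand remains $\tau$. Define the regret
$$
\mathcal R(\mathbb Q,\tilde\tau)=\sup_{Y\in\mathcal Y_\alpha}\big\{n\,\mathbb E_{\mathbb Q}(\tilde\tau-\tau)^2-V^v\big\}.
$$
It is nonnegative, because $Y\equiv0$ has $V^v=0$. The minimax regrets of adjustment alone, design alone and their combination are
$$
\mathcal R_{\rm adj}=\inf_{\tilde\tau}\mathcal R(\mathbb P,\tilde\tau),\qquad
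\mathcal R_{\rm des}=\inf_{\mathbb Q}\mathcal R(\mathbb Q,\hat\tau),\qquad
\mathcal R_{\rm both}=\inf_{\mathbb Q,\tilde\tau}\mathcal R(\mathbb Q,\tilde\tau).
$$

Throughout, $n$ is sufficiently large and $L=\log n$. Positive constants $c,C$ depend only on $\alpha$, $p$, $q$ and the constants in Assumptions 1–3. We write $A\lesssim B$ for $A\le CL^CB$.

## 3 Rerandomization and covariate adjustment

### 3.1 The procedures

For rerandomization, draw candidates from $\mathbb P$ and accept each with probability $e^{-M/(2a)}$. The resulting design and its acceptance probability are
$$
\mathbb Q_a(d)=\mathbb P(d)\,e^{-M(d)/(2a)}/p_a,\qquad p_a=\mathbb E e^{-M/(2a)} .
$$
This is the usual Mahalanobis rule with a fresh threshold $a\chi_2^2$ for each candidate. The smoothing avoids lattice effects at the boundary of the acceptance region. Lemma 3 shows that $p_a\asymp a^{p/2}$ for $L^2/n\le a\le1$.

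For adjustment, take the bandwidth $b=\lceil n^{1/\{\nu(2\alpha+1)\}}\rceil$ and set
$$
\hat\beta=\frac1n\sum_i w_iY_i\sum_{j\in\mathcal N(i,b)}g_j,\qquad \hat\tau_{\rm adj}=\hat\tau-n^{-1/2}\hat\beta^\top g .
$$
This is the network-HAC adjustment of Zhang, Wei and Liu (2026), except that we use the known $V_{GG}$ and do not center the outcomes.

### 3.2 Regret bounds

Define $\gamma_{\rm adj}=(2\alpha-1)/(2\alpha+1)$.

**Theorem 1.** Under Assumptions 1–3, for $\alpha>1$ and uniformly over $L^2/n\le a\le1$,
$$
\begin{aligned}
\mathcal R(\mathbb P,\hat\tau_{\rm adj})&\lesssim n^{-\gamma_{\rm adj}},\\
\mathcal R(\mathbb Q_a,\hat\tau)&\lesssim a+n^{1-\alpha}a^{-p/2}+n^{-1},\\
\mathcal R(\mathbb Q_a,\hat\tau_{\rm adj})&\lesssim a\,n^{-\gamma_{\rm adj}}+n^{1-\alpha}a^{-p/2}+n^{-1}.
\end{aligned}
$$

The first bound balances the bias and variance of $\hat\beta$, as in spectral density estimation (Parzen, 1957). The error in $\hat\beta$ is multiplied by the realized imbalance $g$, so rerandomization shrinks its cost by the factor $a$.

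The term $n^{1-\alpha}a^{-p/2}$ is the price of doing so. Condition (1) allows all outcomes to change together on an event of probability about $n^{-\alpha}$. Rerandomization can multiply that probability by $1/p_a$.

## 4 Minimax rates

### 4.1 Lower bounds for arbitrary designs

No other design or estimator avoids these two costs.

**Theorem 2.** Under Assumptions 1–3, for $\alpha>1$, there is a constant $a_0\in(0,1)$ such that the following hold for every design $\mathbb Q$ and every estimator $\tilde\tau$.

(a) If $L^2/n\le a\le a_0$ and $\mathbb Q(M\le a)\ge1/2$, then $\mathcal R(\mathbb Q,\tilde\tau)\ge c\min\{1,n^{1-\alpha}a^{-p/2}\}$.

(b) If $0<a\le1$ and $\mathbb Q(M\ge a)\ge1/2$, then $\mathcal R(\mathbb Q,\tilde\tau)\ge c\,a\,n^{-\gamma_{\rm adj}}$ and $\mathcal R(\mathbb Q,\hat\tau)\ge ca$. The design $\mathbb P$ satisfies this condition with $a=a_0$.

(c) If the total variation distance between $\mathbb Q$ and $\mathbb P$ is $\varepsilon\ge14n^{-\alpha/2}$, then $\mathcal R(\mathbb Q,\tilde\tau)\ge c\,\varepsilon^2n^{1-\alpha}$.

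Part (b) holds because treatment effects that vary between regions of the network hide the coefficient $\beta$. Parts (a) and (c) hold because one experiment cannot reveal whether its assignment belongs to a rare event.

### 4.2 The critical decay exponent

Define
$$
\gamma_{\rm des}=\frac{2(\alpha-1)}{p+2},\qquad
\gamma_{\rm both}=\gamma_{\rm adj}+\frac{2}{p+2}\cdot\frac{\alpha\,(2\alpha-3)_+}{2\alpha+1}.
$$

**Theorem 3.** Suppose Assumptions 1–3 hold and $\alpha>1$. For each $*\in\{{\rm adj},{\rm des},{\rm both}\}$,
$$
c\,n^{-\gamma_*}\le\mathcal R_*\lesssim n^{-\gamma_*}\quad\text{if }\gamma_*<1,\qquad\qquad \mathcal R_*\lesssim n^{-1}\quad\text{if }\gamma_*\ge1 .
$$
The upper bounds are attained by the following procedures.

- For $\mathcal R_{\rm adj}$, and for $\mathcal R_{\rm both}$ when $\alpha\le3/2$: $(\mathbb P,\hat\tau_{\rm adj})$.
- For $\mathcal R_{\rm des}$: $(\mathbb Q_a,\hat\tau)$ with $a=\max\{n^{-\gamma_{\rm des}},L^2/n\}$.
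- For $\mathcal R_{\rm both}$ when $\alpha>3/2$: $(\mathbb Q_a,\hat\tau_{\rm adj})$ with $a=n^{\gamma_{\rm adj}-\min(\gamma_{\rm both},1)}$.

All three regrets vanish, in agreement with the first-order equivalence, but their rates differ. Call one sequence *polynomially smaller* than another if their ratio is $O(n^{-\epsilon})$ for some $\epsilon>0$.

**Corollary 1.** Under the conditions of Theorem 3:

(a) $\mathcal R_{\rm both}$ is polynomially smaller than $\mathcal R_{\rm adj}$ if and only if $\alpha>3/2$.

(b) $\mathcal R_{\rm des}$ is polynomially smaller than $\mathcal R_{\rm adj}$ if and only if $p<2\alpha(2\alpha-3)/(2\alpha-1)$.

(c) If $\alpha<3/2$, then $\mathcal R_{\rm adj}$ is polynomially smaller than the regret of every estimator under any rule $\{M\le a\}$ whose acceptance probability is bounded away from one.

(d) If $\alpha>3/2$ and $\gamma_{\rm both}<1$, any design that permits regret $n^{-\gamma_{\rm both}+o(1)}$ has median Mahalanobis distance $n^{\gamma_{\rm adj}-\gamma_{\rm both}+o(1)}$.

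For example, when $\alpha=2$ and $p=3$, the rates are $n^{-0.60}$ for adjustment, $n^{-0.40}$ for design and $n^{-0.76}$ for the combination. The last is attained with acceptance probability of order $n^{-0.24}$.

The weak-dependence condition of Zhang, Wei and Liu (2026, Assumption 5), checked against the bound (1) with nondegenerate variances, calls for $\alpha>6$. Their setting therefore lies on the side where rerandomization helps.

### 4.3 Uniform decay

Let $\mathcal Y_\alpha^\infty\subset\mathcal Y_\alpha$ consist of the outcomes satisfying $|Y_i(d)-Y_i(d')|\le s^{-\nu\alpha}$ whenever $s\ge K$ is an integer and $d,d'$ agree on $\mathcal N(i,s)$. Let $\mathcal R^\infty$ denote regret over this class.

**Theorem 4.** Under Assumptions 1–3, for $\alpha>1$ and $a=L^2/n$,
$$
\mathcal R^\infty(\mathbb Q_a,\hat\tau)\lesssim n^{-\min(\alpha-1/2,\,1)},\qquad
\inf_{\tilde\tau}\mathcal R^\infty(\mathbb P,\tilde\tau)\ge c\,L^{-2}n^{-\gamma_{\rm adj}} .
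$$

Since $\min(\alpha-1/2,1)>\gamma_{\rm adj}$, rerandomization alone then beats every estimator under Bernoulli assignment. The two forms of ANI thus lead to opposite recommendations when $1<\alpha<3/2$.

## 5 Discussion

On networks of polynomial growth, the equivalence between rerandomization and adjustment under ANI holds at first order but not in minimax regret. Above the exponent $3/2$, balance makes the hard-to-learn coefficient matter less. Below it, leaving the Bernoulli design costs more than it saves.

Several limitations remain. We prove no matching lower bound when an exponent is at least one, and we do not claim that the upper bound in Theorem 4 is optimal. The upper bounds under rerandomization use the smooth acceptance rule, whereas the lower bounds also cover sharp thresholds. The least favorable outcomes have $V^v$ zero or close to zero, so our lower bounds do not address classes that keep $V^v$ away from zero. Adaptation to unknown $\alpha$, Hájek estimators and networks of exponential growth are also left open.

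## Appendix A. Expansions under rerandomization

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. In Appendices A and B, all variables are bounded by a fixed power of $n$ and all sums have polynomially many terms. We therefore discard events of negligible probability and let $\lesssim$ absorb negligible errors. We write $\tilde O(B)$ for a quantity of modulus $\lesssim B$, and $\|\cdot\|_r$ for the $L^r(\mathbb P)$ norm.

The assumptions give $c\le|w_i|\le C$ and $|g_i|\le C$. Each assignment enters at most $C$ of the $g_i$. Put $x_S=\mathbb E(g\mid D_S)$. By the bounded differences inequality (McDiarmid, 1989), for any sets $I,S$ of units,
$$
\Big|\sum_{j\in I}g_j\Big|\le L|I|^{1/2},\qquad |x_S|\le L(|S|/n)^{1/2} \tag{2}
$$
outside events of negligible probability.

We use the spanning-tree bound of Féray, Méliot and Nikeghbali (2016, Section 9.4). Let $W_1,\dots,W_k$ be bounded by $B$. Let $\Gamma$ be a graph on $\{1,\dots,k\}$ such that disjoint subfamilies with no edge between them are independent. Then the joint cumulant satisfies
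$$
|\kappa(W_1,\dots,W_k)|\le 2^{k-1}B^k\,\#\{\text{spanning trees of }\Gamma\}. \tag{3}
$$

For $t\in\mathbb R^p$, let $\varphi(t)=\mathbb Ee^{\mathrm it^\top g}$ and $\psi_S(t)=\mathbb E(e^{\mathrm it^\top g}\mid D_S)/\varphi(t)$.

**Lemma 1.** For $|t|\le c\sqrt n$, every $S$ and every value of $D_S$,
$$
\varphi(t)=\exp\{-|t|^2/2+O(|t|^3n^{-1/2})\},\qquad
\psi_S(t)=\exp\{\mathrm it^\top x_S+O(|t|^2|S|/n)\}.
$$
If $|t|\le L$ and $S,S'$ are at distance at least $L$, then $\psi_{S\cup S'}/(\psi_S\psi_{S'})-1$ is negligible.

*Proof.* With or without conditioning on $D_S$, joining units at distance at most $2K$ gives a dependency graph of bounded degree for the $g_i$. Expand the logarithm of the characteristic function as
$$
\sum_{k\ge1}\frac{\mathrm i^k}{k!\,n^{k/2}}\sum_{i_1,\dots,i_k}\kappa(t^\top g_{i_1},\dots,t^\top g_{i_k}).
$$
There are $k^{k-2}$ labelled trees on $k$ vertices. Once one index is fixed, each tree is compatible with at most $C^{k-1}$ tuples. By (3) and $k^k\le e^kk!$, the $k$-tuples meeting a set $I$ contribute at most $|I|(C|t|/\sqrt n)^k$ in absolute value. The series therefore converges for $|t|\le c\sqrt n$, and its exponential is the characteristic function by analytic continuation.

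Taking $I$ to be all units and $k\ge3$ gives the formula for $\varphi$. Conditioning on $D_S$ changes only tuples containing a unit within distance $K$ of $S$, and there are at most $C|S|$ such units. The change at $k=1$ is $\mathrm it^\top x_S$, and the terms $k\ge2$ give the stated remainder.

Finally, only connected tuples contribute. A connected $k$-tuple with $2Kk<L$ cannot come within distance $K$ of both $S$ and $S'$. Its contribution to $\log\psi_{S\cup S'}-\log\psi_S-\log\psi_{S'}$ is thus zero. The remaining tuples contribute at most $4n\sum_{k\ge L/(2K)}(CL/\sqrt n)^k$, which is negligible. ∎

For $|t|\le L$, define $\langle F\rangle_t=\mathbb E(Fe^{\mathrm it^\top g})/\varphi(t)$.

**Lemma 2.** Let $F,F'$ be functions of $D_S,D_{S'}$, with $|S|,|S'|\le Cm$.

(a) $|\mathbb E(Fg)|\lesssim(m/n)^{1/2}\|F\|_1$.

(b) If $m\le n/L^2$, then $|\langle F\rangle_t|\le C\|F\|_1$ and
$$
\langle F\rangle_t=\mathbb EF+\mathrm it^\top\mathbb E(Fg)+\tilde O\{(m/n)\|F\|_1\}=\mathbb EF+\tilde O\{(m/n)^{1/2}\|F\|_1\}.
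$$

(c) If also $S,S'$ are at distance at least $L$, then $\langle FF'\rangle_t-\langle F\rangle_t\langle F'\rangle_t$ is negligible.

*Proof.* Part (a) follows from $\mathbb E(Fg)=\mathbb E(Fx_S)$ and (2). For (b), note that $\langle F\rangle_t=\mathbb E(F\psi_S)$. Lemma 1 gives $|\psi_S|\le C$ and
$$
\psi_S=1+\mathrm it^\top x_S+O(|t|^2|x_S|^2+|t|^2m/n),
$$
and (2) applies again. Part (c) follows from the last claim of Lemma 1 and the independence of $D_S$ and $D_{S'}$. ∎

Write $\mathbb E_a$ for expectation under $\mathbb Q_a$.

**Lemma 3.** For $L^2/n\le a\le1$, we have $p_a\asymp a^{p/2}$. There is a complex measure $\omega$ on $\{|t|\le L\}$ with total variation at most $C$ and $|\int t\,d\omega|\le Cn^{-1/2}$ such that, up to negligible errors,
$$
\mathbb E_aF=\int\langle F\rangle_t\,\omega(dt),\qquad \mathbb E_a(Fg)=-\mathrm ia\int t\,\langle F\rangle_t\,\omega(dt).
$$
This holds for every sum $F$ of functions that each depend on at most $Cn/L^2$ assignments.

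*Proof.* Let $h_a$ be the density of $N(0,I_p/a)$. Then
$$
e^{-|x|^2/(2a)}=\int e^{\mathrm it^\top x}h_a(t)\,dt,\qquad x\,e^{-|x|^2/(2a)}=-\mathrm ia\int t\,e^{\mathrm it^\top x}h_a(t)\,dt .
$$
Set $x=g$, multiply by a summand of $F$ depending on $D_S$, and take expectations. The region $|t|>c\sqrt n$ is negligible because $an\ge L^2$. On $L<|t|\le c\sqrt n$, with $c$ small, Lemma 1 gives $|\mathbb E(e^{\mathrm it^\top g}\mid D_S)|\le e^{-|t|^2/4}$, so this region is negligible too.

On $|t|\le L$, we have $\varphi(t)=e^{-|t|^2/2}\{1+O(|t|^3n^{-1/2})\}$. Taking $F=1$ gives $p_a\sim\{a/(1+a)\}^{p/2}$. Set $\omega(dt)=\varphi(t)h_a(t)\,dt/p_a$. The bounds on $\omega$ follow, since the Gaussian part is even. ∎

In particular, $d\mathbb Q_a/d\mathbb P\le Ca^{-p/2}$, so events negligible under $\mathbb P$ are negligible under $\mathbb Q_a$. Also $\mathbb Q_a(M>aL^2)\le e^{-L^2/2}/p_a$ is negligible.

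## Appendix B. Upper bounds

### B.1 Decomposition across scales

Put $f_i=w_iY_i$ and $f_i^s=\mathbb E(f_i\mid D_{\mathcal N(i,s)})$. For $s\ge K$,
$$
f_i-f_i^s=w_i\,\mathbb E\{Y_i(D)-Y_i(D^{(i,s)})\mid D\},\qquad\text{so}\qquad\|f_i-f_i^s\|_1\le Cs^{-\nu\alpha}. \tag{4}
$$
For $Y\in\mathcal Y_\alpha^\infty$, the same bound holds in the supremum norm.

Use the radii $s_0,2s_0,4s_0,\dots,s_*$, where $s_0\in[L,2L)$ is chosen so that $b$ is one of them. Call $m=s^\nu$ the *scale* of radius $s$. The top radius $s_*$ will be one of two choices:

- *full:* the first radius that is at least the diameter;
- *truncated:* the last radius with $s_*^\nu\le n/L^2$.

In both cases there are $O(L)$ scales, all at most $Cn$. Write
$$
m_b=b^\nu,\qquad \delta=n^{-\gamma_{\rm adj}/2}\asymp m_b/\sqrt n\asymp m_b^{1/2-\alpha}.
$$

A *term* attached to $(i,s)$ is a centered function of $D_{\mathcal N(i,s)}$. Two terms attached to $(i,s)$ and $(i',s')$ are *near* if $\ell(i,i')\le3\max(s,s')$. Otherwise their supports are at distance at least $L$, so they are independent. In sums over pairs, $m$ denotes the larger scale. For each $m$ there are $\lesssim nm$ near pairs.

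**The residual.** Let $f_i^*=f_i^{s_*}$ and
$$
f^*=n^{-1/2}\sum_i(f_i^*-\mathbb Ef_i),\qquad \beta^*=\mathbb E(f^*g),\qquad r=f^*-\beta^{*\top}g .
$$
Then $\mathbb E(rg)=0$. Telescope $f_i^*-\mathbb Ef_i$ into $f_i^{s_0}-\mathbb Ef_i$ and the differences $f_i^s-f_i^{s/2}$. By (4), the piece at scale $m$ has $L^1$ norm $\lesssim m^{-\alpha}$. This includes the first piece, whose scale is a power of $L$ up to constants.

Lemma 2(a) gives $|\beta^*|\lesssim\sum_m m^{1/2-\alpha}\lesssim1$. Absorbing $\beta^{*\top}g_i$ into the first piece, we can write $r$ as a sum of terms $X$, one for each unit and scale, with
$$
\|X\|_\infty\lesssim n^{-1/2},\qquad\|X\|_1\lesssim n^{-1/2}m^{-\alpha}. \tag{5}
$$

**The coefficient.** Let $H_i=\sum_{j\in\mathcal N(i,b)}g_j$. By (2), we may replace $H_i$ by zero whenever $|H_i|>L|\mathcal N(i,b)|^{1/2}$, at negligible cost. Put
$$
\hat\beta^*=n^{-1}\sum_if_i^*H_i,\qquad \eta=\hat\beta^*-\beta^* .
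$$

The sum $\sum_{j\notin\mathcal N(i,b)}g_j$ is centered and independent of $f_i^{b/2}$. Hence only the differences $U=f_i^s-f_i^{s/2}$ with $s\ge b$ contribute to $\mathbb E\eta$. Each satisfies
$$
|\mathbb E(U\sqrt n\,g)|+|\mathbb E(UH_i)|\lesssim m^{1/2-\alpha},
$$
and therefore $|\mathbb E\eta|\lesssim\delta$.

Next, $\eta-\mathbb E\eta$ is a sum of vector-valued terms $Z$. They are the centered versions of $n^{-1}f_i^{2b}H_i$, at radius $2b$, and of $n^{-1}(f_i^s-f_i^{s/2})H_i$, at radii $s>2b$. Let $u_m=1$ at radius $2b$ and $u_m=m^{-\alpha}$ at larger radii. Then
$$
\|Z\|_\infty\lesssim m_b^{1/2}/n,\qquad\|Z\|_1\lesssim u_m\,m_b^{1/2}/n. \tag{6}
$$

**Near pairs.** Write $[F,F']=\mathbb E(|F||F'|)+\|F\|_1\|F'\|_1$. Bound the term of larger scale in $L^1$ and the other in $L^\infty$. From (5) and (6),
$$
\begin{aligned}
\sum_{\rm near}[X,X']&\lesssim\sum_m m^{1-\alpha}\lesssim1,\\
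\sum_{\rm near}[Z,Z']&\lesssim\frac{m_b}n\sum_m m\,u_m\lesssim\delta^2,\\
\sum_{\rm near}(m/n)^{1/2}[X,Z]&\lesssim\frac{m_b^{1/2}}n\sum_m m^{3/2}u_m\lesssim\delta^2 .
\end{aligned} \tag{7}
$$
The last line uses $m^{3/2-\alpha}\le Cm_b^{3/2}$ for $m\le Cn$. This holds because $(3/2-\alpha)(2\alpha+1)\le3/2$ for $\alpha\ge1$. In particular, $\mathbb Er^2\lesssim1$ and $\mathbb E|\eta|^2\lesssim\delta^2$.

### B.2 The first bound of Theorem 1

Take the full top radius, so that $f_i^*=f_i$. Then $\mathbb Er^2=V^v$ and $\sqrt n(\hat\tau_{\rm adj}-\tau)=r-\eta^\top g$. Since $|g|\le L$ outside a negligible event, $\mathbb E(\eta^\top g)^2\lesssim\delta^2$.

Because $\mathbb E(rg)=0$, the cross term is $\mathbb E(r\,\eta^\top g)=\sum_{X,Z}\mathbb E(XZ^\top g)$. If $X,Z$ are not near, the support of each $g_j$ misses the support of at least one of them. That term is centered and independent of the other two factors, so the pair contributes zero. By Lemma 2(a) and (7), the near pairs contribute $\tilde O(\delta^2)$. Hence $\mathcal R(\mathbb P,\hat\tau_{\rm adj})\lesssim\delta^2$. ∎

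### B.3 The remaining bounds of Theorem 1 and the upper bound of Theorem 4

Take the truncated top radius, so that Lemmas 2 and 3 apply to all terms and their products.

*Step 1: the squared residual.* By Lemma 2(b), (5) and $\mathbb E(rg)=0$,
$$
|\langle r\rangle_t|\lesssim n^{-1/2}\sum_m m^{1-\alpha}\lesssim n^{-1/2},\qquad
|\langle X\rangle_t|\lesssim n^{-1}m^{1/2-\alpha}. \tag{8}
$$
By Lemma 2(c), up to a negligible error,
$$
\langle r^2\rangle_t=\langle r\rangle_t^2+\sum_{\rm near}\big\{\langle XX'\rangle_t-\langle X\rangle_t\langle X'\rangle_t\big\}.
$$
By (8), the first summand and the products $\langle X\rangle_t\langle X'\rangle_t$ together are $\tilde O(n^{-1}+n^{1/2-\alpha})$.

Order the terms by scale, breaking ties arbitrarily. Let $R_X$ be $X$ plus twice the sum of the earlier terms near $X$. Then $\sum_{\rm near}XX'=\sum_XXR_X$. This sum has mean $\mathbb Er^2$, and $XR_X$ depends on at most $Cm$ assignments. Put
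$$
\Lambda=\sum_X(m/n)\|XR_X\|_1 .
$$
Lemma 2 gives
$$
\langle r^2\rangle_t=\mathbb Er^2+\mathrm it^\top v+\tilde O(\Lambda+n^{-1}+n^{1/2-\alpha}),
$$
where $v$ does not depend on $t$ and $|v|\lesssim\sqrt n\,\Lambda$. Integrating with Lemma 3,
$$
|\mathbb E_ar^2-\mathbb Er^2|\lesssim\Lambda+n^{-1}+n^{1/2-\alpha}. \tag{9}
$$

For $Y\in\mathcal Y_\alpha$, use $\|R_X\|_\infty\lesssim m/\sqrt n$ and (5). This gives
$$
\Lambda\lesssim n^{-1}\sum_m m^{2-\alpha}\lesssim n^{-1}+n^{1-\alpha}.
$$
For $Y\in\mathcal Y_\alpha^\infty$, we have $\|X\|_\infty\lesssim n^{-1/2}m^{-\alpha}$. The terms in $R_X$ are attached to $O(m)$ units, so counting near pairs as in (7) gives $\|R_X\|_2^2\lesssim m/n$. In this case
$$
\Lambda\lesssim n^{-1}\sum_m m^{3/2-\alpha}\lesssim n^{-1}+n^{1/2-\alpha}.
$$

*Step 2: the unadjusted estimator.* We have $f^*=r+\beta^{*\top}g$. Under $\mathbb Q_a$, $M\le aL^2$ outside a negligible event. Lemma 3 and (8) give $|\mathbb E_a(rg)|\lesssim an^{-1/2}$. Hence
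$$
\mathbb E_a(f^*)^2=\mathbb E_ar^2+\tilde O(a). \tag{10}
$$

*Step 3: the adjusted estimator.* By Lemma 2(b) and (6),
$$
|\langle\eta\rangle_t|\lesssim\delta+(m_b/n)^{1/2}\sum_m m^{1/2}u_m\lesssim\delta .
$$
Split products into near and other pairs as in Step 1. Lemma 2, (7), (8) and $n^{-1/2}\le\delta$ give
$$
\langle\eta^\top\eta\rangle_t=\tilde O(\delta^2),\qquad
\langle r\eta\rangle_t=\langle r\rangle_t\langle\eta\rangle_t+\sum_{\rm near}\mathbb E(XZ)+\tilde O(\delta^2)=\mathbb E(r\eta)+\tilde O(\delta^2).
$$
The first relation yields $\mathbb E_a(\eta^\top g)^2\lesssim a\,\mathbb E_a|\eta|^2\lesssim a\delta^2$. Since $|\mathbb E(r\eta)|\lesssim\delta$ by Cauchy–Schwarz, the second relation and Lemma 3 yield
$$
|\mathbb E_a(r\,\eta^\top g)|\lesssim a(n^{-1/2}\delta+\delta^2)\lesssim a\delta^2 .
$$
Therefore
$$
\mathbb E_a(f^*-\hat\beta^{*\top}g)^2=\mathbb E_ar^2+\tilde O(a\delta^2). \tag{11}
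$$

*Step 4: removing the truncation.* Let $(e,e^*)$ be either $(f,f^*)$ or $(f-\hat\beta^\top g,\ f^*-\hat\beta^{*\top}g)$, and put $W=n^{-1/2}\sum_i|f_i-f_i^*|$. On $\{|g|\le L\}$ we have $n^{-1/2}|H_i^\top g|\le1$. Thus $|e-e^*|\le2W$ and $|e|+|e^*|\le C\sqrt n$ on this event. By (4), $\mathbb EW\lesssim n^{1/2-\alpha}$, so
$$
\mathbb E_a|e^2-e^{*2}|\lesssim\sqrt n\,\mathbb EW/p_a\lesssim n^{1-\alpha}a^{-p/2}.
$$
Likewise, since $\beta^*$ minimizes the residual variance of $f^*$ and $|\beta|\lesssim1$,
$$
\mathbb Er^2\le\mathbb E(f^*-\beta^\top g)^2\le V^v+\tilde O(n^{1-\alpha}).
$$
Together with (9)–(11), this proves Theorem 1.

For $Y\in\mathcal Y_\alpha^\infty$, we have $|f-f^*|\lesssim n^{1/2-\alpha}$ everywhere. Both $\mathbb E_a(f^*)^2$ and $V^v$ are $\tilde O(1)$. By Cauchy–Schwarz, the two truncation errors for the unadjusted estimator are then $\tilde O(n^{1/2-\alpha})$. With (9) and (10), this gives $\mathcal R^\infty(\mathbb Q_a,\hat\tau)\lesssim a+n^{1/2-\alpha}$, which is the upper bound of Theorem 4. ∎

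## Appendix C. Lower bounds

Put $\theta=n^{-\alpha}$.

### C.1 Rare events

**Lemma 4.** If $\mathbb P(E)\le\theta$, then for every design and estimator,
$$
\mathcal R(\mathbb Q,\tilde\tau)\ge cn\big\{\mathbb Q(E)^{1/2}-\mathbb P(E)^{1/2}-\theta\big\}_+^2 .
$$

*Proof.* Compare $Y\equiv0$ with $Y_i=c_2\mathbf 1\{D\notin E\}/w_i$, for a small constant $c_2$. For the latter, the left side of (1) is at most $Cc_2\theta$, and it is zero once $s$ reaches the diameter. Below the diameter, $s^{-\nu\alpha}\ge c_1^\alpha\theta$. So both sets of outcomes belong to $\mathcal Y_\alpha$.

The first has $\tau=V^v=0$. The second has $\tau=c_2\{1-\mathbb P(E)\}$ and $V^v\le nc_2^2\mathbb P(E)$. On $E$ they produce identical data. Writing $\mathcal R$ for the regret, the triangle inequality in $L^2(\mathbb Q)$ restricted to $E$ gives
$$
c_2\{1-\mathbb P(E)\}\{n\mathbb Q(E)\}^{1/2}\le\mathcal R^{1/2}+\{\mathcal R+nc_2^2\mathbb P(E)\}^{1/2}\le2\mathcal R^{1/2}+c_2\{n\mathbb P(E)\}^{1/2}.
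$$
Rearranging proves the claim. ∎

Every single assignment has $\mathbb P$-probability at most $\theta/2$. By greedy filling, any event $\mathcal E$ can therefore be split into at most $2\mathbb P(\mathcal E)/\theta+1$ pieces, each of probability at most $\theta$.

*Proof of Theorem 2(a).* By Lemma 3, $\mathbb P(M\le a)\le e^{1/2}p_a\le C_2a^{p/2}$. Choose $a_0<1$ with $C_2a_0^{p/2}\le1/128$. Some piece $E$ of $\{M\le a\}$ satisfies
$$
\mathbb Q(E)\ge\frac{1/2}{2C_2a^{p/2}/\theta+1}\ge\min\Big\{\frac{\theta a^{-p/2}}{8C_2},\frac14\Big\}\ge16\theta .
$$
Then $\mathbb P(E)^{1/2}+\theta\le\mathbb Q(E)^{1/2}/2$, and Lemma 4 gives $\mathcal R\ge cn\,\mathbb Q(E)$. This is the claim. The choice of $a_0$ also gives $\mathbb P(M\ge a_0)\ge1/2$, as stated in part (b). ∎

*Proof of Theorem 2(c).* Take $\mathcal E$ with $\mathbb Q(\mathcal E)-\mathbb P(\mathcal E)=\varepsilon$. One of its at most $3/\theta$ pieces has $\mathbb Q(E)\ge\mathbb P(E)+\varepsilon\theta/3$. Since $\mathbb P(E)\le\theta$, concavity of the square root gives
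$$
\mathbb Q(E)^{1/2}-\mathbb P(E)^{1/2}\ge\theta^{1/2}\{(1+\varepsilon/3)^{1/2}-1\}\ge\varepsilon\theta^{1/2}/7 .
$$
The condition on $\varepsilon$ says that $\theta\le\varepsilon\theta^{1/2}/14$. Now apply Lemma 4. ∎

### C.2 A hidden coefficient

*Proof of Theorem 2(b).* First consider $\hat\tau$. Let $Y_i=\lambda^\top g_i/w_i$, where $\lambda$ is a small constant times a coordinate vector. These outcomes lie in $\mathcal Y_\alpha$ and have $f=\lambda^\top g$ and $V^v=0$. Averaging over the $p$ coordinates gives $\mathcal R(\mathbb Q,\hat\tau)\ge c\,\mathbb E_{\mathbb Q}M\ge ca$.

For a general estimator, choose a maximal set of centers with pairwise distances greater than $2b$. Assign each unit to a nearest center. Each resulting block $B$ contains the ball of radius $b$ around its center and lies in the ball of radius $2b$. Thus $|B|\asymp m_b$, and there are $O(n/m_b)$ blocks. Let $\bar g_B=|B|^{-1}\sum_{i\in B}g_i$, so that $\mathbb E|\bar g_B|^2\le C/m_b$.

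For a small constant $c_3$, consider the outcomes
$$
Y_i=(\xi_B+\lambda^\top\bar g_B)/w_i\quad(i\in B),\qquad|\xi_B|\le c_3,\quad\max_j|\lambda_j|\le c_3m_b^{1/2-\alpha}. \tag{12}
$$
They are bounded by one. The left side of (1) vanishes for $s\ge4b+K$. For smaller $s$ it is at most $C|\lambda|m_b^{-1/2}\le Cc_3m_b^{-\alpha}$. Hence these outcomes lie in $\mathcal Y_\alpha$. Moreover,
$$
\tau=n^{-1}\sum_B|B|\,\xi_B,\qquad f=\lambda^\top g,\qquad V^v=0 .
$$

Give the $\xi_B$ and the $\lambda_j$ independent priors, each with density $\cos^2(\pi x/2)$ on $[-1,1]$ rescaled to its range. This density has Fisher information $\pi^2$.

Fix an assignment with $g\ne0$. The data are equivalent to $y=(y_B)$, where $y_B=\xi_B+\lambda^\top\bar g_B$. Since $\hat\tau$ is a function of the data, $\sqrt n(\tilde\tau-\tau)=\lambda^\top g-\phi(y)$ for some function $\phi$.

We apply the van Trees argument (Gill and Levit, 1995). The joint density $\Pi(\lambda,y)$ is continuously differentiable with compact support. Let $\partial$ denote differentiation in $\lambda$ along $g/|g|$. Integration by parts, and independence of the centered scores, give
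$$
\int\{\phi(y)-\lambda^\top g\}\,\partial\Pi=|g|,\qquad
\int\frac{(\partial\Pi)^2}{\Pi}\le C(m_b^{2\alpha-1}+J),\qquad J=\sum_B|\bar g_B|^2 .
$$
By Cauchy–Schwarz, the prior average of $n(\tilde\tau-\tau)^2$ at this assignment is at least
$$
cM/(\delta^{-2}+J). \tag{13}
$$

We have $\mathbb EJ\le Cn/m_b^2\le C\delta^{-2}$, and changing one assignment changes $J$ by at most $C/m_b$. By the bounded differences inequality, for a large constant $C_3$ the event $E=\{J>C_3\delta^{-2}\}$ has $\mathbb P(E)\le\exp(-cn/m_b^2)\le\theta$.

If $\mathbb Q(E)\ge1/4$, Lemma 4 gives $\mathcal R\ge cn$, which suffices. Otherwise $\{M\ge a\}\setminus E$ has $\mathbb Q$-probability at least $1/4$. Averaging (13) over $\mathbb Q$ then gives $\mathcal R\ge ca\delta^2$, because the supremum is at least the prior average and $V^v=0$. ∎

*Proof of the lower bound in Theorem 4.* In (12), replace $\bar g_B$ by $\bar g_B\mathbf 1\{|\bar g_B|\le L|B|^{-1/2}\}$, and divide the range of $\lambda$ by $L$. The part of $w_iY_i$ that depends on the assignment is now at most $Cc_3m_b^{-\alpha}$ everywhere, so $Y\in\mathcal Y_\alpha^\infty$.

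By (2), no truncation occurs outside an event of negligible $\mathbb P$-probability. Hence $V^v$ and the change in $\tau$ are negligible. On assignments without truncation, (13) holds up to a negligible error with $\delta^{-2}$ replaced by $L^2\delta^{-2}$. With $\mathbb P$-probability at least $1/3$, no truncation occurs, $M\ge a_0$ and $J\le C_3\delta^{-2}$. The regret is therefore at least $c\delta^2/L^2$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

Put
$$
\Delta=\alpha-1-\gamma_{\rm adj}=\frac{\alpha(2\alpha-3)}{2\alpha+1},\qquad\text{so that}\qquad\gamma_{\rm both}=\gamma_{\rm adj}+\frac{2\Delta_+}{p+2}.
$$
The quantities $a$ and $n^{1-\alpha}a^{-p/2}$ are equal at $a=n^{-\gamma_{\rm des}}$. When $\Delta>0$, the quantities $a\delta^2$ and $n^{1-\alpha}a^{-p/2}$ are equal at $a=n^{-2\Delta/(p+2)}$, with common value $n^{-\gamma_{\rm both}}$. Increasing $a$ only lowers $n^{1-\alpha}a^{-p/2}$. Substituting the stated values of $a$ into Theorem 1 gives all the upper bounds.

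The lower bound on $\mathcal R_{\rm adj}$ is Theorem 2(b) with $a=a_0$. For each $a\in[L^2/n,a_0]$, every design meets the condition of Theorem 2(a) or that of Theorem 2(b). Hence
$$
\mathcal R_{\rm des}\ge c\min\{a,\ n^{1-\alpha}a^{-p/2}\},\qquad
\mathcal R_{\rm both}\ge c\min\{a\delta^2,\ n^{1-\alpha}a^{-p/2}\}.
$$
When the relevant exponent is below one, the equalizing value of $a$ lies in this range and gives the claimed bound. For $\mathcal R_{\rm both}$ with $\Delta\le0$, take $a=a_0$ and use $n^{1-\alpha}\ge\delta^2$. This proves Theorem 3.

Parts (a) and (b) of Corollary 1 follow by comparing exponents and using $\gamma_{\rm adj}<1$. For (c), the rule $\{M\le a\}$ is at total variation distance $1-\mathbb P(M\le a)$ from $\mathbb P$. Theorem 2(c) gives regret at least $cn^{1-\alpha}$, and $\alpha-1<\gamma_{\rm adj}$.

For (d), let $a_*=n^{\gamma_{\rm adj}-\gamma_{\rm both}}$ and fix a small $\epsilon>0$. If the median is at most $a_*n^{-\epsilon}$, Theorem 2(a) makes the regret exceed $n^{-\gamma_{\rm both}}$ by a power of $n$. If it is at least $a_*n^{\epsilon}$, Theorem 2(b) does the same. ∎

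## References

Banerjee, A. V., Chassang, S., Montero, S. and Snowberg, E. (2020). A theory of experimenters: robustness, randomization, and balance. *American Economic Review* 110.

Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations.* Springer. arXiv:1304.2934.

Gao, M. and Ding, P. (2025). Causal inference in network experiments: regression-based analysis and design-based properties. *Journal of Econometrics.*

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119.

Leung, M. P. (2022a). Causal inference under approximate neighborhood interference. *Econometrica* 90.

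Leung, M. P. (2022b). Rate-optimal cluster-randomized designs for spatial interference. *Annals of Statistics* 50.

Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. *Journal of the Royal Statistical Society, Series B* 82.

Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment–control experiments. *Proceedings of the National Academy of Sciences* 115.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Annals of Applied Statistics* 7.

Lu, X., Wang, Y. and Zhang, Z. (2024). Adjusting auxiliary variables under approximate neighborhood interference. Preprint.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics.* Cambridge University Press.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Annals of Statistics* 40.

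Parzen, E. (1957). On consistent estimates of the spectrum of a stationary time series. *Annals of Mathematical Statistics* 28.

Ribeiro Junior, A. C. H. and Branson, Z. (2025). Does rerandomization help beyond covariate adjustment? A review and guide for theory and practice. arXiv:2512.05290.

Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Annals of Statistics* 50.

Yuan, Z., Li, X. and Li, S. (2026). Rerandomization under interference. arXiv:2609.33730.

Zhang, H., Wei, Y. and Liu, H. (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.
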